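# Optimal Historical Function-on-Function Regression and the Predictability of the Error Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the historical functional linear model, the response at any time depends only on the past of the predictor curve. We show that the minimax prediction risk is governed by how well an *error* curve can be forecast from its own past. The curves are Gaussian, the predictor behaves locally like an $(a-1)$-fold integrated Brownian motion, and the coefficient function has $b$ square integrable derivatives in the predictor direction. Put $r=a+b$. For every continuous error covariance, the minimax risk multiplied by $n^{2r/(2r+1)}$ converges to Pinsker's constant, with the noise variance replaced by the integrated forecast variance of the errors. An estimator that knows neither covariance attains this limit. The familiar rate is therefore optimal if and only if the errors are not perfectly predictable. For smooth error covariances, predictors started at zero, and coefficients that vanish smoothly on the diagonal, we determine the optimal exponent. It passes through three regimes between $2r/(2r+1)$ and $2r$. Finally, for such coefficients in a tensor product space and polynomial random effects of high enough degree, we obtain the exact rate with discrete noisy responses over a polynomial range of grid sizes.

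## 1 Introduction

The optimal prediction theory of functional linear regression is largely built on two operators. For a scalar response, Yuan and Cai (2010) and Cai and Yuan (2012) expressed the minimax rate through the covariance of the predictor and the reproducing kernel of the coefficient. Meister (2011) obtained sharp constants for estimating the slope. Rates for a functional response were derived by Crambes and Mas (2013) and Lian (2015). Sun, Du, Wang and Ma (2018), whose paper is our starting point, penalized the coefficient in both arguments. They obtained the rate $n^{-2r/(2r+1)}$, with $r$ again determined by those two operators.

A functional response brings a third operator, the covariance of the error curves. When both curves are functions of time, it also brings a natural restriction: the future of the predictor cannot affect the present response. The two features commonly occur together.

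**Example 1.1 (Muscle activity).** Malfait and Ramsay (2003) regressed lip acceleration on the past activity of a muscle. The unexplained part of a movement is a curve with serially dependent values.

**Example 1.2 (Exposure histories).** An outcome is measured repeatedly from the start of an exposure that is monitored continuously. Differences between subjects are usually described by a random polynomial trend plus measurement error (Laird and Ware, 1982).

The model for such data is
$$
Y_i(t)=\int_0^t\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1}
$$
The pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$. Throughout, $X$ and $\epsilon$ are independent centered Gaussian processes, and $\epsilon$ has a continuous covariance function $\Sigma$.

Model (1) is due to Malfait and Ramsay (2003). Harezlak et al. (2007) proposed penalized estimators. Kneip, Liebl and Otto (2026) derived convergence rates for a version with a concurrent effect. We are not aware of a determination of the minimax prediction risk in (1). For the unrestricted model, Yan and Yao (2026) studied minimax rates with discretely observed curves, and Chen and Sanz-Alonso (2026) related the rate of operator learning to the smoothness of the noise. Scheipl (2026) documented the harm of ignoring within-curve dependence in penalized fits. These three papers do not address the optimal use of the historical restriction.

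The restriction is more informative than it first appears. Suppose that we fit an unrestricted surface. In the region $s>t$ the fit is pure noise. For each fixed $s$, this noise is a weighted average of the error curves, and it continues into the region $t>s$. It can therefore be forecast across the diagonal and subtracted. What remains has variance proportional to
$$
\sigma^2(t\mid s)=\operatorname{var}\{\epsilon(t)\mid \epsilon(u),\,u\le s\}.
$$
This suggests that the effective noise level is
$$
V=\int_0^1\!\!\int_0^t\sigma^2(t\mid s)\,ds\,dt. \tag{2}
$$
Under Condition P on the predictor, stated in Section 2, we prove the following.

(i) Over Sobolev balls, the normalized minimax risk converges to Pinsker's constant at noise level $V$. The limit is attained without knowledge of either covariance.

(ii) Estimators that treat each $t$ separately have the noise level $\int_0^1t\Sigma(t,t)\,dt$ instead.

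(iii) When $\Sigma$ is smooth, the predictor starts at zero, and $\beta$ vanishes smoothly on the diagonal, one integer attached to $\Sigma$ determines the optimal exponent. The risk can be much smaller than $1/n$.

(iv) Under the conditions of Theorem 4.1, a polynomial gain survives discrete sampling and measurement error in the responses.

The ingredients have a history. Gains from correlated errors under exclusion restrictions go back to Zellner (1962). Adjustment by variables with known zero coefficients is the covariance adjustment of Rao (1967), and our regressions resemble the local projections of Jordà (2005). The shrinkage weights and the shape of the least favorable prior come from Pinsker (1980) and Nussbaum (1985). Our contribution is the role of (2) and the rates that arise when it vanishes.

Section 2 describes the estimator. Section 3 gives the optimal risk for fully observed curves, and Section 4 treats discrete responses. Section 5 concludes. All proofs are in the Supplementary Material.

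## 2 Regression Adjusted for the Past Response

### 2.1 The Adjustment Lemma

Fix integers $a,b\ge1$ and a radius $R>0$, and let $r=a+b$. Write $H^k$ for the Sobolev space of order $k$ on $[0,1]$. Define
$$
\mathcal B=\Big\{\beta:\int_0^1\!\!\int_0^t\big\{\beta^2+(\partial_s^b\beta)^2\big\}\,ds\,dt\le R^2\Big\}.
$$
We set $\beta(t,s)=0$ for $s>t$, so members of $\mathcal B$ may jump on the diagonal. Let $\mathcal B_0$ consist of the members with $\beta(t,\cdot)\in H^b$ for almost every $t$. These vanish smoothly on the diagonal.

Suppose that $X$ has $a-1$ continuous derivatives. Let $\zeta\in\mathbb R^d$ be a maximal linearly independent subvector of $(X(0),\dots,X^{(a-1)}(0))$. We say that $X$ *starts at zero* if $d=0$. Put $\mathbb H=\mathbb R^d\oplus L_2[0,1]$ and
$$
W(f)=f_0^\top\zeta+\int_0^1 f_1\,dX^{(a-1)},\qquad f=(f_0,f_1)\in\mathbb H .
$$
For piecewise smooth $f_1$, this is computed from the observed curve by integration by parts.

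**Condition P.** We have $\mathbb E\,W(f)W(g)=\langle f,\Omega g\rangle$, where $\Omega$ is bounded and boundedly invertible on $\mathbb H$, and $\Omega-I$ maps $\mathbb H$ boundedly into $\mathbb R^d\oplus H^1$.

Condition P is assumed throughout.

**Example 2.1.** Let $dX^{(a-1)}=\sum_{j<a}c_j(s)X^{(j)}(s)\,ds+dB(s)$. Here the $c_j$ are continuously differentiable, and $B$ is a Brownian motion independent of the initial values. Then $(\zeta,dX^{(a-1)})$ is the image of $(\zeta,dB)$ under an invertible operator $I+A$. The operator $A$ consists of a finite rank part and a Volterra part, both with $C^1$ kernels. Since $A$ and $A^*$ map into $\mathbb R^d\oplus H^1$, Condition P holds. This covers Brownian motion and its integrals and, after scaling, the Ornstein–Uhlenbeck process and all Matérn processes of half-integer order.

By Taylor's formula, (1) can be written as $Y(t)=W(\gamma_t)+\epsilon(t)$. The $\mathbb R^d$ part of $\gamma_t$ is linear in the first $a$ moments of $\beta(t,\cdot)$, and its $L_2$ part is
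$$
\gamma_t(s)=\int_s^1\beta(t,u)\frac{(u-s)^{a-1}}{(a-1)!}\,du. \tag{3}
$$
Thus $\gamma_t(s)=0$ for $s>t$, and $\gamma_t^{(r)}=\pm\partial_s^b\beta(t,\cdot)$ on $[0,t]$. The norm of $\gamma_t$ in $\mathbb R^d\oplus H^1$ is at most $C\|\beta(t,\cdot)\|_2$.

All our upper bounds rest on one lemma.

**Lemma 2.1.** *Let $\mathbb F\subset\mathbb H$ be a finite dimensional space that contains $\mathbb R^d$ and the step functions of a partition with mesh at most $\Delta$. Let $y=W(f)+e_0$ and $z_l=W(f^l)+e_l$, where the $e_l$ are centered, jointly Gaussian and independent of $X$. Let $\phi\in\mathbb F$ be a unit vector orthogonal to every $f^l$.*

*Using $n$ independent observations, regress $y$ by least squares on $W(\phi)$, a basis of $W(\mathbb F\ominus\phi)$, and the $z_l$. Suppose that there are $p\le n-2$ regressors, and let $\sigma^2$ be the population residual variance. Then the coefficient $\hat\theta$ of $W(\phi)$ satisfies*
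$$
\operatorname{var}\hat\theta\le\frac{\sigma^2\langle\phi,\Omega^{-1}\phi\rangle}{n-p-1},\qquad
\big(\mathbb E\hat\theta-\langle f,\phi\rangle\big)^2\le C\Delta^2\sigma^2,
$$
*where $C$ depends only on $\Omega$.*

If $\phi$ is supported to the right of $s$, the covariates $z_l$ may be linear functionals of $Y$ on $[0,s]$. This is where the historical restriction enters.

### 2.2 Estimation Algorithm

Let $M=\lceil\log n\rceil$, and divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells. Let $\mathbb F_0$ be spanned by $\mathbb R^d$ and the indicators of these cells. Let $\mathcal Z_s$ be the set of integrals of $Y$ over the cells contained in $[0,s]$.

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $L_2[0,1]$ that diagonalizes the penalty $\int(g^{(r)})^2$ on $H^r$. Denote its eigenvalues by $0=\mu_1=\dots=\mu_r<\mu_{r+1}\le\cdots$.

*Step 1.* Set aside $\lfloor n/\log n\rfloor$ subjects. From them, compute the residual mean square $\hat\sigma^2(t\mid s)$ of the regression of $Y(t)$ on $W(\mathbb F_0)$ and $\mathcal Z_s$. Put
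$$
\hat V=\int_0^1\frac tM\sum_{k=0}^{M-1}\hat\sigma^2\Big(t\,\Big|\,\frac{kt}M\Big)dt,\qquad
\kappa=\Big\{\frac{r(\hat V+1/\log n)}{\pi(r+1)(2r+1)R^2n}\Big\}^{r/(2r+1)} .
$$

*Step 2.* Fix $t$, and let $\phi_{kj}$ be $\varphi_j$ moved to the block $(kt/M,(k+1)t/M]$ and normalized. On the remaining subjects, estimate $\langle\gamma_t,\phi_{kj}\rangle$ by the coefficient $\hat\theta_{kj}$ of Lemma 2.1. Use $y=Y(t)$, the space $\mathbb F_0+\operatorname{span}(\phi_{kj})$, and the covariates $\mathcal Z_{kt/M}$. Estimate the $\mathbb R^d$ part of $\gamma_t$ in the same way, without covariates.

*Step 3.* Let $\hat\gamma_t$ have this $\mathbb R^d$ part and the $L_2$ part
$$
\sum_{k,j}w_j\hat\theta_{kj}\phi_{kj},\qquad w_j=\big\{1-\kappa(M/t)^r\mu_j^{1/2}\big\}_+ .
$$
The prediction for a new curve $X$ is $\hat\eta(X,t)=W(\hat\gamma_t)$.

The algorithm uses $a$, $b$ and $R$, but not $\Sigma$ or $\Omega$.

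## 3 Optimal Mean Prediction Risk

As in Sun et al. (2018), the excess risk of a predictor $\tilde\eta$ is
$$
\mathfrak R_n(\tilde\eta)=\int_0^1\mathbb E^*\Big\{\tilde\eta(X_{n+1},t)-\int_0^t\beta(t,s)X_{n+1}(s)\,ds\Big\}^2dt,
$$
where $\mathbb E^*$ averages over a new curve. Let $\mathcal M_n(\mathcal C)=\inf_{\tilde\eta}\sup_{\beta\in\mathcal C}\mathbb E\,\mathfrak R_n(\tilde\eta)$. The infimum includes predictors that know the laws of $X$ and $\epsilon$. Pinsker's constant at noise level $V$ is
$$
\mathsf P(V)=\{(2r+1)R^2\}^{1/(2r+1)}\Big\{\frac{rV}{\pi(r+1)}\Big\}^{2r/(2r+1)}.
$$

### 3.1 Arbitrary Error Covariance

**Theorem 3.1.** *Under Condition P, for every continuous $\Sigma$, the estimator of Section 2.2 satisfies*
$$
\limsup_{n\to\infty}\,n^{2r/(2r+1)}\sup_{\beta\in\mathcal B}\mathbb E\,\mathfrak R_n(\hat\eta)\le\mathsf P(V).
$$

The matching lower bound holds already on the smaller class.

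**Theorem 3.2.** *Under the same conditions, $\liminf_n n^{2r/(2r+1)}\mathcal M_n(\mathcal B_0)\ge\mathsf P(V)$. Hence, for $\mathcal C=\mathcal B$ and for $\mathcal C=\mathcal B_0$,*
$$
\lim_{n\to\infty}n^{2r/(2r+1)}\mathcal M_n(\mathcal C)=\mathsf P(V).
$$

The rate $n^{-2r/(2r+1)}$ is thus optimal if and only if $V>0$. We have $V=0$ exactly when every initial segment of an error curve determines the whole curve. This is the case for analytic covariances, such as the squared exponential. On the other hand, $V>0$ for stationary errors whose spectral density $f$ satisfies Krein's condition $\int(1+x^2)^{-1}\log f(x)\,dx>-\infty$ (Dym and McKean, 1976).

Call a predictor *pointwise* if $\tilde\eta(\cdot,t)$ uses the responses only through $Y_1(t),\dots,Y_n(t)$. Least squares with a fixed penalty in the $s$ direction is an example.

**Proposition 3.3.** *If the infimum in $\mathcal M_n$ is restricted to pointwise predictors, the limit in Theorem 3.2 is $\mathsf P(V_0)$, where $V_0=\int_0^1t\,\Sigma(t,t)\,dt$.*

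For Brownian errors, $V=1/6$ and $V_0=1/3$. For $\Sigma(t,s)=e^{-\theta|t-s|}$, we have $V\le\theta/3$ and $V_0=1/2$. The loss from ignoring the dependence is then unbounded as $\theta\to0$.

### 3.2 Smooth Error Curves

When $V=0$, it does not follow that the errors can be removed. Their past is seen only after the signal has been subtracted, and $n$ curves resolve only about $n$ components of the signal. Forecasting amplifies the unresolved part, most severely near $t=0$.

Let $\Sigma\neq0$ be infinitely differentiable. Its reproducing kernel Hilbert space $\mathcal H(\Sigma)$ then consists of smooth functions. Define
$$
m=\sup\{k\ge0:\ e(t)=O(t^k)\text{ at }0\text{ for some nonzero }e\in\mathcal H(\Sigma)\},\qquad D=2m+1 .
$$
If $m<\infty$, the Taylor polynomial of degree $m$ at zero determines $e$, so $\Sigma$ has rank at most $m+1$. For a random polynomial whose coefficients have a nonsingular covariance, $m$ is the degree.

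**Theorem 3.4.** *Suppose that Condition P holds, $X$ starts at zero, and $\Sigma\ne0$ is infinitely differentiable. If $m<\infty$, then $\mathcal M_n(\mathcal B_0)\asymp n^{-\vartheta}$, where*
$$
\vartheta=\begin{cases}
2r, & D\le 2r+1,\\[3pt]
\dfrac{2r(2r+1)}{D}, & 2r+1<D<2r(2r+1),\\[8pt]
\dfrac{2r}{2r+1}\cdot\dfrac{D}{D-2r}, & D>2r(2r+1).
\end{cases}
$$
*The rate is attained by an estimator that depends only on $a$, $b$ and $m$. If $m=\infty$, then $\mathcal M_n(\mathcal B_0)=n^{-2r/(2r+1)+o(1)}$.*

The three cases are exhaustive because $D$ is odd. In the first, the rate is the same as without errors. In the second, it is still faster than $1/n$. In the third, the exponent decreases to the classical one as $m$ grows. By Proposition 3.3, pointwise predictors are polynomially suboptimal in all three.

For example, take a Brownian predictor and $b=1$. The classical rate is $n^{-4/5}$. The optimal rate is $n^{-4}$ for quadratic random trends, $n^{-20/7}$ for cubic ones, and $n^{-84/85}$ for trends of degree ten.

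## 4 Discrete and Noisy Responses

We now return to Example 1.2. The predictors are fully observed, but the responses are
$$
Y_{ij}=Y_i(j/T)+\delta_{ij},\qquad j=1,\dots,T, \tag{4}
$$
with independent standard normal $\delta_{ij}$. Smoothness in $t$ is now needed. Let $\mathcal B_\otimes$ be the ball of radius $R$ in $H^q\otimes H^b$, restricted to functions that vanish for $s>t$. The case $q=b=2$ is the tensor product cubic spline space of Sun et al. (2018).

**Theorem 4.1.** *Suppose that Condition P holds. Let $\epsilon$ be a Gaussian polynomial of degree $m\ge q\ge1$ whose coefficients have a nonsingular covariance, and put $D=2m+1$. Let $T\to\infty$ with $T\le n^\tau$ for some $\tau<\min\{2r,D/(2r)\}$. Then, for the observations (4),*
$$
\mathcal M_n(\mathcal B_\otimes)\asymp T^{-2q}+\big(nT^{1/D}\big)^{-2r/(2r+1)}.
$$
*If the integral in (1) runs over $[0,1]$ and the restriction on the support is dropped, the rate is $T^{-2q}+n^{-2r/(2r+1)}$.*

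The second rate has the phase transition familiar from Cai and Yuan (2011): beyond a threshold, further measurements do not improve it. In the historical model they continue to help throughout the stated range. They multiply the effective number of subjects by $T^{1/(2m+1)}$.

## 5 Conclusion

In the Gaussian historical model studied here, the predictor covariance and the smoothness of the coefficient do not determine the optimal prediction rate. The forecast variance of the errors gives the exact constant, and the rate changes when this variance vanishes. In each setting, the optimal estimator includes the past response among the regressors.

The results have limits. We have assumed fully observed Gaussian predictors of integer order. Theorems 3.4 and 4.1 require the coefficient to vanish on the diagonal, and they use the fact that both curves are observed from the same origin. When $V=0$ and $m=\infty$, we have found the exponent but not the exact order of the risk. Sparse predictors, and feedback from the response to the predictor, are left open.

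## Supplementary Material

Constants $c,C$ do not depend on $n$, $T$ or $\beta$. For $\hat\eta=W(\hat\gamma_t)$, the risk is $\int\langle u_t,\Omega u_t\rangle\,dt$ with $u_t=\hat\gamma_t-\gamma_t$. Projecting an arbitrary predictor onto $W(\mathbb H)$ cannot increase its risk. It therefore suffices to prove lower bounds for predictors of this form.

Given $\mathbb F$, let $\Pi$ be the orthogonal projection onto it, and define the *unresolved signal*
$$
\xi(t)=W\{(I-\Pi)\gamma_t\}.
$$
Then $Y-(\epsilon+\xi)$ lies in $W(\mathbb F)$ at every time. We use the following consequence repeatedly.

**(F)** If $y$ and the $z_l$ are linear functionals of $Y$, then $\sigma^2$ in Lemma 2.1 is at most the mean squared error of any linear forecast of $y$ from the $z_l$, with $Y$ replaced by $\epsilon+\xi$ in both.

We also use $\mu_j^{1/(2r)}=\pi j+O(1)$. This follows from the min-max principle, because periodic functions have codimension $r$ in $H^r$. The same holds under clamped boundary conditions, where the derivatives of order below $r$ vanish at both ends.

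### S.1 Proof of Lemma 2.1

Put $U=W(\Omega^{-1}\phi)$. Its variance is $\langle\phi,\Omega^{-1}\phi\rangle$. Its covariance is one with $W(\phi)$, zero with every other regressor, and $\langle f,\phi\rangle$ with $y$. By the Cauchy–Schwarz inequality, the $L_2$ distance $d_\phi$ from $W(\phi)$ to the span of the other regressors satisfies $d_\phi^{-2}\le\langle\phi,\Omega^{-1}\phi\rangle$. In particular, redundant regressors can be deleted without affecting $\hat\theta$.

The population residual $e$ is independent of the regressors, since all variables are jointly Gaussian. Hence $\hat\theta$ is unbiased for the population coefficient $\theta$. The formula for the mean of an inverse Wishart matrix gives $\operatorname{var}\hat\theta\le\sigma^2d_\phi^{-2}/(n-p-1)$.

Taking the covariance of the population regression equation with $U$ gives
$$
\langle f,\phi\rangle-\theta=\mathbb E(eU)=\mathbb E\big[e\,W\{(I-\Pi)(\Omega^{-1}-I)\phi\}\big].
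$$
The vector $(\Omega^{-1}-I)\phi=(I-\Omega)\Omega^{-1}\phi$ is bounded in $\mathbb R^d\oplus H^1$. Its distance from $\mathbb F$ is thus at most $C\Delta$, which proves the bias bound. ∎

### S.2 Proof of Theorem 3.1

Let $\sigma_n^2(t\mid s)$ be the population residual variance in Step 1. Define $V_n$ as $\hat V$ with $\sigma_n^2$ in place of $\hat\sigma^2$. Write $v_s=\int_s^1\sigma^2(t\mid s)\,dt$, so that $V=\int_0^1v_s\,ds$.

*Convergence of $V_n$.* Since $\sigma_n^2(t\mid s)$ is nonincreasing in $s$,
$$
V_n\le \frac CM+\int_0^1\!\!\int_s^1\sigma_n^2(t\mid s)\,dt\,ds .
$$
Fix $s>0$ and $\varepsilon>0$. Choose a finite rank operator $F:L_2[0,s]\to L_2[s,1]$ whose forecast of $\epsilon$ has integrated mean squared error at most $v_s+\varepsilon$. Apply $F$ to the step function formed by the averages of $\epsilon+\xi$ over the cells in $[0,s]$. As $\mathbb E\|\xi\|_2^2\le Cn^{-3/2}$, this step function converges in mean square to $\epsilon$ on $[0,s]$, uniformly over $\mathcal B$. By (F),
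$$
\limsup_n\sup_{\mathcal B}\int_s^1\sigma_n^2(t\mid s)\,dt\le v_s .
$$
These integrals are uniformly bounded, so Fatou's lemma gives
$$
\limsup_n\sup_{\mathcal B}V_n\le V. \tag{5}
$$

*Risk given $\kappa$.* Condition on the subjects of Step 1. The function part of $(\Omega^{-1}-I)\phi_{kj}$ is uniformly bounded, and $\|\phi_{kj}\|_{L_1}\le M^{-1/2}$. Thus $\langle\phi_{kj},\Omega^{-1}\phi_{kj}\rangle\le1+CM^{-1/2}$. By Lemma 2.1, $\hat\theta_{kj}$ has variance at most $\{1+o(1)\}\sigma_n^2(t\mid kt/M)/n$ and squared bias at most $Cn^{-3/2}\sigma_n^2(t\mid kt/M)$.

Let $\theta_{kj}=\langle\gamma_t,\phi_{kj}\rangle$. The inequality $(x+y)^2\le(1+M^{-1})x^2+(1+M)y^2$ gives, uniformly,
$$
\mathbb E(w_j\hat\theta_{kj}-\theta_{kj})^2\le\{1+o(1)\}\big\{(1-w_j)^2\theta_{kj}^2+w_j^2\sigma_n^2(t\mid kt/M)/n\big\}.
$$
Put $c_r=\int_0^1(1-x^r)^2dx=2r^2/\{(r+1)(2r+1)\}$. The definition of the weights yields
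$$
\sum_{k,j}(1-w_j)^2\theta_{kj}^2\le\kappa^2\int_0^t(\gamma_t^{(r)})^2,\qquad
\sum_jw_j^2\le\frac{c_r\,t\,\kappa^{-1/r}}{\pi M}+C .
$$

To pass from $\|u_t\|^2$ to the risk, let $P$ project onto $\mathbb R^d$ and the indicators of the $M$ blocks. Condition P and Poincaré's inequality give
$$
|\langle u_t,(\Omega-I)u_t\rangle|\le C\|u_t\|\big(\|Pu_t\|+\|u_t\|/M\big)\le C\|u_t\|^2/M+CM\|Pu_t\|^2 .
$$
The coefficients that enter $Pu_t$ are not shrunk, so $\mathbb E\int\|Pu_t\|^2dt\le CM/n$. Altogether,
$$
\mathbb E(\mathfrak R_n\mid\kappa)\le\{1+o(1)\}\Big\{\kappa^2R^2+\frac{c_rV_n\kappa^{-1/r}}{\pi n}\Big\}+\frac{CM^2}n . \tag{6}
$$

*The choice of $\kappa$.* Each ratio $\hat\sigma^2/\sigma_n^2$ is a chi-square variable divided by its degrees of freedom, which exceed $cn/\log n$. Hence $\mathbb E\hat V=V_n$, and Minkowski's inequality gives $\operatorname{var}\hat V\le CV_n^2\log n/n$. With $\tilde V=\hat V+1/\log n$, the second pair of braces in (6) equals
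$$
\frac{\mathsf P(1)\,n^{-2r/(2r+1)}}{2r+1}\Big\{\tilde V^{2r/(2r+1)}+2rV_n\tilde V^{-1/(2r+1)}\Big\}.
$$
Apply Jensen's inequality to the first term. For the second, the event $\hat V<(1-\varepsilon)V_n$ has probability $O(\log n/n)$ for fixed $\varepsilon$, and $\tilde V\ge1/\log n$ always. Now use (5) and let $\varepsilon\to0$. ∎

### S.3 Proofs of Theorem 3.2 and Proposition 3.3

**Lemma S.1.** *Let $g$ be a centered Gaussian element of a separable Hilbert space, independent of the predictors. Suppose that $g$ and the observed responses are jointly Gaussian given the predictors. Let $B$ be the Bayes risk for $g$ under squared loss. Then every estimator $\hat g$ and every event $A$ satisfy*
$$
\mathbb E\big(\|\hat g-g\|^2\,1_A\big)\ge B-\{3\,\mathbb P(A^c)\}^{1/2}\,\mathbb E\|g\|^2 .
$$

*Proof.* Let $G$ be the squared distance from $g$ to its posterior mean. By the inequality of Anderson (1955), a centered Gaussian measure gives at least as much mass to a centered ball as to any translate of it. Hence $\|\hat g-g\|^2$ is stochastically larger than $G$. The left side is therefore at least
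$$
\int_0^\infty\{\mathbb P(G>x)-\mathbb P(A^c)\}_+\,dx\ge\mathbb EG-\{\mathbb P(A^c)\,\mathbb EG^2\}^{1/2}.
$$
The posterior covariance is dominated by the prior covariance, so $\mathbb EG^2\le3(\mathbb E\|g\|^2)^2$. ∎

We always take $A$ to be the event that $\beta$ belongs to the class. Priors are specified through $\gamma_t$, as a combination of clamped functions supported in $[0,t]$. Integration by parts shows that the coefficient is then $\beta(t,\cdot)=(-1)^a\gamma_t^{(a)}$ and that the $\mathbb R^d$ part vanishes.

*Proof of Theorem 3.2.* We may assume $V>0$. Fix $\varepsilon\in(0,1)$ and a large integer $M$. Put $V_M=M^{-1}\sum_{k=1}^Mv_{k/M}$. Since $v_s$ is monotone, $V_M\to V$ as $M\to\infty$.

On the block $[(k-1)/M,k/M]$, let $\phi_{kj}$ be the orthonormal clamped eigenfunctions of the penalty. Their eigenvalues $\omega_j^2$ satisfy $\omega_j\sim(\pi jM)^r$. Define $\kappa$ and $\lambda_j$ by
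$$
\kappa^{2+1/r}=\frac{c_rV_M}{2r\pi n(1-\varepsilon)R^2},\qquad\lambda_j=\frac1{\kappa\omega_j}-1 ,
$$
and keep only the indices with $\varepsilon\le\kappa\omega_j<1$.

Let $\Sigma_s$ be the conditional covariance of $\epsilon$ given its values on $[0,s]$. Its trace is $v_s$. Take the prior
$$
\gamma_t=\sum_{k,j}g_{kj}(t)\phi_{kj},\qquad g_{kj}\sim N(0,\lambda_j\Sigma_{k/M}/n)\ \text{ independently}.
$$
The curve $g_{kj}$ vanishes on $[0,k/M]$, so the historical restriction holds.

The penalty $\int\|\gamma_t^{(r)}\|^2dt=\sum\omega_j^2\|g_{kj}\|_2^2$ has mean at most
$$
\{1+o(1)\}\frac{V_M\kappa^{-2-1/r}}{\pi n}\int_0^1x^r(1-x^r)\,dx=(1-\varepsilon)R^2+o(1).
$$
It is a sum of $O(\kappa^{-1/r})$ independent terms, each with standard deviation $O(\kappa^{1/r})$. Its variance therefore tends to zero. Also $\mathbb E\|g\|^2=O(\kappa^2)$, so the Sobolev interpolation inequality gives $\iint\beta^2\to0$ in probability. Hence $\mathbb P(\beta\in\mathcal B_0)\to1$.

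To bound the Bayes risk for $g_{kj}$, reveal all the other coefficient curves. Reveal also the conditional mean of each $\epsilon_i$ given its values on $[0,k/M]$. The informative data are then $W_i(\phi_{kj})g_{kj}+\epsilon_i'$, with independent $\epsilon_i'\sim N(0,\Sigma_{k/M})$. The posterior covariance is
$$
\Big\{n/\lambda_j+\sum_iW_i(\phi_{kj})^2\Big\}^{-1}\Sigma_{k/M}.
$$
Let $P$ project onto the span of the retained $\phi_{kj}$. The smallest retained $j$ tends to infinity, and $\Omega^{\pm1}-I$ are compact. Therefore $\|P(\Omega^{\pm1}-I)P\|\to0$. By Jensen's inequality,
$$
B\ge\{1-o(1)\}\frac{MV_M}n\sum_j(1-\kappa\omega_j)
=\{1-o(1)\}\frac{V_M\kappa^{-1/r}}{\pi n}\int_{\varepsilon^{1/r}}^1(1-x^r)\,dx .
$$
Moreover, $\|Pu\|^4\le\langle u,\Omega u\rangle\langle Pu,\Omega^{-1}Pu\rangle$. The risk is thus at least $1-o(1)$ times the squared error for $g$. Lemma S.1 gives $\mathcal M_n(\mathcal B_0)\ge\{1-o(1)\}B-o(\kappa^2)$.

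Multiply by $n^{2r/(2r+1)}$, and let $n\to\infty$, $\varepsilon\to0$ and $M\to\infty$ in turn. The limit is $\mathsf P(V)$. ∎

*Proof of Proposition 3.3.* For the upper bound, omit the covariates $\mathcal Z_s$ and use $V_0$ in place of $\hat V$. The predictor is pointwise, and (6) holds with $\limsup_n\sup_{\mathcal B}V_n\le V_0$.

For the lower bound, replace $\Sigma_s$ in the prior by the covariance of $\epsilon1_{(s,1]}$. Its trace integrates over $s$ to $V_0$. Fix $t>k/M$. Given the predictors, the $Y_i(t)$ and the other coefficients, the posterior variance of $g_{kj}(t)$ is
$$
\Sigma(t,t)\Big/\Big\{n/\lambda_j+\sum_iW_i(\phi_{kj})^2\Big\}.
$$
Apply Lemma S.1 to the vector $g(t)$ for each $t$, with the same event $A$, and integrate over $t$. The rest of the proof is unchanged. ∎

### S.4 Proof of Theorem 3.4

**Upper bound.** For $m=\infty$, use Theorem 3.1. Let $m<\infty$. Then $\mathcal H(\Sigma)$ is finite dimensional and contains the error curves. Put $J(t)=\|\gamma_t^{(r)}\|_2^2$. On $\mathcal B_0$ we have $\gamma_t\in H^r$ and $\int J\le R^2$.

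Let $L=2\lfloor n/(32r)\rfloor$ and $2\le N\le L$. For each $k=1,\dots,N-1$, put $s=k/N$ and use the following regressors.

- The space $\mathbb F$ consists of the piecewise polynomials of degree below $r$, with breakpoints $l/N$ for $l\le N$, and $l/L$ and $ls/L$ for $l\le L$.
- The covariates are the integrals of $Y$ over the $L$ equal cells of $[0,s]$.

There are at most $n/4$ regressors. Use Lemma 2.1 to estimate the $r$ orthonormal polynomial coefficients of $\gamma_t$ on $(s,s+1/N]$. On $[0,1/N]$, continue the polynomial fitted on the next interval. This continuation changes $L_2$ norms by a bounded factor and reproduces polynomials. If $\bar v_k$ bounds the integrated residual variance in the $k$th regression, polynomial approximation gives
$$
\mathbb E\,\mathfrak R_n\le CN^{-2r}+\frac Cn\sum_{k=1}^{N-1}\bar v_k . \tag{7}
$$

The unresolved signal satisfies $\mathbb E\xi(t)^2\le Cn^{-2r}J(t)$. For $t\le s$, the function $\gamma_t$ is supported in $[0,s]$, and the bound improves to $C(s/n)^{2r}J(t)$.

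Fix a small $s_0>0$. Let $P$ be the projection onto step functions on the covariate cells, using only the cells in $(s/2,s]$ when $s\le s_0$. We claim that, for large $n$,
$$
\|Pe\|_2^2\ge c\,s^D\|e\|_2^2,\qquad e\in\mathcal H(\Sigma). \tag{8}
$$
Write $e(t)=p(t)+O(\|e\|_2t^{m+1})$, where $p$ is the Taylor polynomial of degree $m$. The map $e\mapsto p$ is injective. For $s\le s_0$ and large $L$, scaling and the equivalence of norms on polynomials give
$$
\|Pp\|_2\ge\tfrac12\|p\|_{L_2(s/2,s)}\ge c\,s^{m+1/2}\|e\|_2 .
$$
The remainder contributes at most $Cs^{m+3/2}\|e\|_2$. This proves (8) for $s\le s_0$ when $s_0$ is small. It also shows that $\|e\|_{L_2(0,s_0)}\ge c\|e\|_2$. For $s>s_0$, (8) follows from this and $\|Pe-e1_{[0,s]}\|_2\le C\|e\|_2/L$.

By (8), there is a linear map $F$ with $FP\epsilon=\epsilon$ and $\|F\|^2\le Cs^{-D}$. The forecast $FP(\epsilon+\xi)$ of $\epsilon+\xi$ has error $\xi-FP\xi$. Applying (F) to this forecast and to the zero forecast, we may take
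$$
\bar v_k= Cn^{-2r}+C\min\Big\{1,\ n^{-2r}s^{2r-D}\int_{s/2}^sJ(t)\,dt\Big\}. \tag{9}
$$

If $D\le2r+1$, take $N=L$. Then $s^{2r-D}\le N/k$, and
$$
\sum_k\frac Nk\int_{k/(2N)}^{k/N}J\le N\int_0^1J(t)\sum_{Nt\le k\le2Nt}\frac1k\,dt\le2NR^2 .
$$
So (7) is $O(n^{-2r})$.

In the other two cases $D-2r\ge3$. If $D<2r(2r+1)$, then (7) and (9) give the bound $C(N^{-2r}+n^{-2r-1}N^{D-2r})$. Take $N\asymp n^{(2r+1)/D}$.

If $D>2r(2r+1)$, put $h=n^{-2r/(D-2r)}$. The minima in (9) sum to at most
$$
C\sum_{k\ge1}\min\{1,(Nh/k)^{D-2r}\}\le CNh .
$$
Taking $N\asymp(n/h)^{1/(2r+1)}$ gives the bound $C(h/n)^{2r/(2r+1)}=Cn^{-\vartheta}$. Both choices satisfy $N=o(n)$.

**Lower bound.** By *$K$ bumps on $[0,h]$* we mean $L_2$-normalized copies $\phi_1,\dots,\phi_K$ of a fixed smooth function with compact support in $(0,1)$, placed on the $K$ equal subintervals. They satisfy $\|\sum g_l\phi_l\|_{H^r}^2\le C(K/h)^{2r}|g|^2$.

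**Lemma S.2.** *Let $\|e_+\|_2\ge c_1>0$, and consider the prior*
$$
\gamma_t=e_+(t)\sum_{l\le K}g_l\phi_l+\gamma'_t,\qquad g_l\sim N(0,\nu/n)\ \text{independently}.
$$
*Here $\gamma'$ is an independent centered Gaussian term that vanishes wherever $e_+(t)\neq0$. Call "noise" the part of the observed responses that is not due to $g$. Suppose that, with probability at least $1/2$, its covariance given the predictors dominates $c_1\nu\,I_n\otimes(e_+\otimes e_+)$. Then there is $c_2>0$, depending only on $c_1$ and $\Omega$, such that $\mathcal M_n(\mathcal C)\ge c_2K\nu/n$ whenever $\mathbb P(\beta\in\mathcal C)\ge1-c_2$.*

*Proof.* On the stated event, split the noise into a term with exactly that covariance and an independent remainder. Reveal the remainder. What is left is a scalar linear regression with error variance $c_1\nu$. The posterior variance of $g_l$ is at least $\nu/\{n+c_1^{-1}\sum_iW_i(\phi_l)^2\}$. By Markov's inequality, the sum is at most $Cn$ with probability at least $3/4$. Thus $B\ge cK\nu/n=c\,\mathbb E|g|^2$.

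Projecting $\hat\gamma$ onto the functions $e_+\otimes\phi_l$ gives an estimator $\hat g$ with $\mathfrak R_n\ge c|\hat g-g|^2$. Now apply Lemma S.1. ∎

We first show that $\mathcal M_n(\mathcal B_0)\ge cn^{-2r}$ for every $\Sigma$. Take $2n$ bumps on $[0,1/2]$ and $\gamma_t=1_{\{t>1/2\}}\sum g_l\phi_l$, with independent $g_l\sim N(0,\nu n^{-2r-1})$. Even if the errors are revealed, the data give only $n$ linear functionals of $g$. Hence $B\ge\mathbb E|g|^2/2=\nu n^{-2r}$. Markov's inequality gives $\mathbb P(\beta\notin\mathcal B_0)\le C\nu$. Lemma S.1 with a small constant $\nu$ proves the claim and settles the case $D\le2r+1$.

Now let $D\ge2r+3$. Choose $e$ of unit norm in $\mathcal H(\Sigma)$ with $|e(t)|\le Ct^m$. Then $\Sigma\succeq e\otimes e$. For small $h$, put
$$
e_+=e1_{(h,1]},\qquad e_j=e1_{(2^{-j}h,\,2^{1-j}h]},\quad j\ge1 .
$$
We hide the initial part of $e$ under a signal that $n$ curves cannot resolve. Let $\phi_{jl}$ be $K_j=16nj$ bumps on $[0,2^{-j}h]$, and let $u_{jl}$ be independent standard normal variables. For $0<\nu\le1$, set
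$$
\gamma_t'=\sum_{j\ge1}e_j(t)\Big(\frac{\nu2^j}{K_j}\Big)^{1/2}\sum_{l\le K_j}u_{jl}\phi_{jl}.
$$
Use the prior of Lemma S.2 with $K$ bumps on $[0,h]$. It respects the historical restriction.

Let $\Xi_j$ be the $n\times K_j$ matrix with entries $W_i(\phi_{jl})$. The smallest singular value of a standard Gaussian matrix of this size is below $\sqrt{K_j}-\sqrt n-x$ with probability at most $\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt{K_j}/4$ and use $\Omega\succeq cI$. Then $\Xi_j\Xi_j^\top\succeq cK_jI_n$ for all $j$, outside an event of probability at most $\sum_j\exp(-nj/2)$. The noise covariance therefore dominates
$$
I_n\otimes\Big(e\otimes e+c\nu\sum_j2^je_j\otimes e_j\Big).
$$
Since $e_+=e-\sum_je_j$, the Cauchy–Schwarz inequality gives
$$
e_+\otimes e_+\preceq2\,e\otimes e+2\sum_j2^je_j\otimes e_j .
$$
The covariance hypothesis of Lemma S.2 thus holds with $c_1$ independent of $h$, $K$ and $\nu$.

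The expected value of the integral that defines $\mathcal B$ is at most
$$
C\nu\Big\{\frac{K^{2r+1}}{nh^{2r}}+n^{2r}h^{D-2r}\sum_jj^{2r}2^{-j(D-2r-1)}\Big\}, \tag{10}
$$
and the series converges. Let $\nu_0$ be a small constant.

- If $D<2r(2r+1)$, take $h=n^{-(2r+1)/D}$, $K=1$ and $\nu=\nu_0nh^{2r}\le\nu_0$.
- If $D>2r(2r+1)$, take $h=n^{-2r/(D-2r)}$, $K=\lceil(nh^{2r})^{1/(2r+1)}\rceil$ and $\nu=\nu_0$. Here $nh^{2r}\ge1$.

In both cases (10) is at most $C\nu_0$, and $K\nu/n\asymp n^{-\vartheta}$. Markov's inequality and Lemma S.2 give the lower bound.

The construction used only $|e(t)|\le Ct^m$. If $m=\infty$, it applies with every finite order, and $\vartheta\to2r/(2r+1)$ as the order grows. ∎

### S.5 Proof of Theorem 4.1

Put $h=T^{-1/D}$ and $\rho=T^{-2q}+(h/n)^{2r/(2r+1)}$. The assumption on $T$ gives $n^{-2r}\le1/T$ and $nh^{2r}\ge n^{c}$. In particular, $n\rho$ grows at least as a power of $n$.

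**Upper bound.** By (3), the map $t\mapsto\gamma_t$ is bounded in the Sobolev space of order $q$ with values in $\mathbb R^d\oplus H^r$. Let $N\asymp\rho^{-1/(2r)}$ be a power of two.

We use the orthonormal multiwavelet basis of piecewise polynomials of degree below $r$ on $N$ equal intervals (Alpert, 1993). At level $l$, each dyadic interval of length $2^{-l}$ supports $r$ basis functions. We add the global polynomials and a basis of $\mathbb R^d$ to level zero. The squared truncation error is $O(N^{-2r})$. The curves $g_\phi(t)=\langle\gamma_t,\phi\rangle$ satisfy
$$
\sum_{\phi\text{ at level }l}\|g_\phi\|_{H^q}^2\le C2^{-2lr}.
$$

For $Q\le T/(2q)$, let $S_Q$ fit polynomials of degree below $q$ to the grid values on each of $Q$ equal intervals, by least squares. It has rank at most $qQ$. The equivalence of norms on polynomials and Taylor's formula give
$$
\|S_Qy\|_2^2\le\frac CT\sum_jy_j^2,\qquad\|g-S_Qg\|_2\le CQ^{-q}\|g\|_{H^q}.
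$$
At level $l$, take
$$
Q_l=\min\big\{\lfloor T/(2q)\rfloor,\ \lceil(l+1)(N2^{-l})^{r/q}\rceil\big\}.
$$
The total squared smoothing bias is at most $C\sum_l2^{-2lr}Q_l^{-2q}\le C\rho$.

Let $\mathbb F$ consist of $\mathbb R^d$ and the piecewise polynomials of degree below $r$ on a uniform dyadic partition, with dimension between $n/10$ and $n/4$. For large $n$ it contains the basis above, and $\sup_t\mathbb E\xi(t)^2\le Cn^{-2r}\le C/T$.

Let $\phi$ be at level $l$, and let $s$ be the left end of its interval, with $s=0$ at level zero. Estimate $(S_{Q_l}g_\phi)(t)$ by Lemma 2.1, taking for $y$ the value at $t$ of $S_{Q_l}$ applied to the observed responses. If $s<h$, use no covariates. If $s\ge h$, use the $m+1$ coefficients of the least squares polynomial of degree $m$ fitted to the responses at times $j/T\le s$. The number of these times is at least $\lfloor Th\rfloor$, which tends to infinity.

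Apply this polynomial fit to $\epsilon+\xi+\delta$. It reproduces $\epsilon$. Its error is a polynomial whose expected mean square over the fitted points is at most $C/(Ts)$. Extrapolation to $[0,1]$ multiplies this by at most $Cs^{-2m}$. By (F), with the measurement errors included in the noise, the integrated residual variance is at most
$$
C\big[\min\{1,(h/s)^D\}+Q_l/T\big].
$$
Since $N^{r/q}\le CT$, the total mean squared estimation error is at most
$$
\frac Cn\sum_l\Big(1+2^lh+\frac{2^lQ_l}T\Big)\le\frac Cn\Big\{\log n+Nh+(\log T)^2\Big(\frac NT+1\Big)\Big\}\le C\rho .
$$
The last step uses $D\ge3$, the bound $Nh/n\le C\rho$, and the growth of $n\rho$.

**Lower bound.** Place bumps between consecutive grid points in $[1/2,1]$. This gives a function $g$ that vanishes on the grid, with $\|g\|_{H^q}\le1$ and $\|g\|_2\ge cT^{-q}$. If $\phi$ is a bump on $[0,1/2]$, the two coefficients given by $\gamma_t=\pm c\,g(t)\phi$ produce the same distribution of the data. Hence $\mathcal M_n(\mathcal B_\otimes)\ge cT^{-2q}$.

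Next let $e(t)=t^m$ and $e_+(t)=t^m\chi(t/h)$. Here $\chi$ is smooth, vanishes on $[0,1]$, and equals one on $[2,\infty)$. As $m\ge q$, we have $\|e_+\|_{H^q}\le C$. Also
$$
\sum_j\{e(j/T)-e_+(j/T)\}^2\le CTh^D=C .
$$
As matrices on the grid, therefore,
$$
e_+e_+^\top\preceq2\,ee^\top+CI_T\preceq C(\Sigma+I_T).
$$
Apply Lemma S.2 with $\gamma'=0$, a small constant $\nu$, and $K=\lceil(nh^{2r})^{1/(2r+1)}\rceil$ bumps on $[0,h]$. The expected squared norm of $\beta$ in $H^q\otimes H^b$ is at most $C\nu$. It follows that
$$
\mathcal M_n(\mathcal B_\otimes)\ge cK/n\ge c(h/n)^{2r/(2r+1)}.
$$

For the unrestricted model, repeat both arguments with $h=1$, no covariates, and $e_+=e$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 246–262.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

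Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* 19, 2627–2651.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

Harezlak, J., Coull, B. A., Laird, N. M., Magari, S. R. and Christiani, D. C. (2007). Penalized solutions to functional regression problems. *Comput. Statist. Data Anal.* 51, 4911–4925.

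Jordà, Ò. (2005). Estimation and inference of impulse responses by local projections. *Amer. Econ. Rev.* 95, 161–182.

Kneip, A., Liebl, D. and Otto, S. (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics* 38, 963–974.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402.

Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model. *Canad. J. Statist.* 31, 115–128.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 1471–1495.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13, 984–997.

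Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1, 355–372.

Scheipl, F. (2026). Estimation and inference in penalized function-on-function regression with within-curve residual dependence. arXiv:2610.04677.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611. arXiv:1902.03674.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* 38, 3412–3444.

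Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Amer. Statist. Assoc.* 57, 348–368.
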